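\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tbZ}{\tilde{\mathbf{Z}}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setY}{\mathcal{Y}}
\newcommand{\setZ}{\mathcal{Z}}
\allowdisplaybreaks[1]

\title{A Short Proof of the Strong Secrecy Capacity of the Generalized Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
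In the generalized wiretap channel of Nafea and Yener, the main channel is discrete and memoryless, and all alphabets are finite. The wiretapper selects in advance a fixed fraction of the codeword positions, reads them without noise, and receives the other symbols over a second discrete memoryless channel. This paper gives a short, self-contained proof of their formula for the strong secrecy capacity, including the cardinality bound on the auxiliary variable. Achievability uses the ordinary random wiretap code. Its leakage is at most an average of independent terms, one for each message. Multiplying the exponential moments of these terms shows that securing a finite family $\setS$ of wiretapper channels with $K$ messages adds only a term proportional to $(\ln|\setS|)/K$ to the leakage bound for one channel. No typical sets, concentration theorem, or passage through total variation distance is needed. The converse follows from a variance estimate and a telescoping sum.
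\end{abstract}

\section{Introduction}\label{sec:intro}
The wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK} has an adversary who listens through a fixed discrete memoryless channel (DMC). In the wiretap channel II of Ozarow and Wyner \cite{OW}, she instead decides which symbols to read, and the main channel is noiseless. A noisy main channel was added to the latter model in \cite{NY15}, and the resulting secrecy capacity was determined in \cite{GCP1}. Nafea and Yener \cite{NY} then combined the two adversaries: the wiretapper reads $\alpha n$ of the $n$ transmitted symbols perfectly, and the others through a DMC. They found the strong secrecy capacity of this generalized wiretap channel.

The difficulty is that one code must be secure against exponentially many subsets. Reference \cite{NY} treats a dual key agreement problem by random binning, following \cite{YAG}, proves a doubly exponential concentration bound, and transfers the solution back to the channel. A more direct route is the strong soft-covering lemma of \cite{GCP1}, in the form given for position-dependent channels in \cite{GCP2}. That lemma is proved by splitting the output distribution into typical and atypical parts and applying a Chernoff bound at every output sequence. Concentration can also be obtained by McDiarmid's method for the total variation distance \cite{YC,YSP}. One then needs an estimate of the mean distance and a conversion from that distance to mutual information. Explicit codes for the model, built from source coding, hashing and block-Markov encoding, are given in \cite{Chou}.

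The binning and soft-covering arguments establish concentration within the set of sequences assigned to one message. We observe that this is unnecessary for strong secrecy. The leakage of a random wiretap code is bounded by an average over the messages, and different messages have independent sub-codebooks. An exponential moment of the leakage is therefore bounded by a product, each factor of which is estimated by two applications of Jensen's inequality. Summing over the subsets completes the secrecy analysis. The price of the subsets is of order $n/K$, where $K$ is the number of messages.

The ingredients have earlier sources. The estimate for a single factor is the resolvability bound of Hayashi \cite{Hayashi}, in the exponential form of Hayashi and Matsumoto \cite[Sec.~VI]{HM}; see also \cite{YT}. Averaging independent codes to overcome exponentially many states is the idea of Ahlswede's elimination technique \cite{Ahlswede}, which was applied to secrecy in \cite{HY}. Here the message itself acts as the index of the code, so there is no common randomness to remove. Our contribution is this combination, stated as Lemma~\ref{lem:sec}.

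For the converse, we follow \cite{GCP1,NY} in comparing the wiretapper with one whose positions are drawn at random. Those works use a slightly smaller tapping probability, Sanov's theorem and a continuity argument. A leakage of $o(n)$ suffices, however, so we use the probability $\alpha$ itself and bound a variance. The single-letterization is that of \cite{CK}. We prove all the estimates we use, relying only on basic facts such as the chain rule and the inequalities of Jensen, Markov and Fano.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the theorem. Achievability and the converse are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Sections~\ref{sec:disc} and~\ref{sec:concl} contain a discussion and concluding comments. The three lemmas are proved in the Appendices.

\section{Channel Model and Definitions}\label{sec:model}
We write $[n]=\{1,\dots,n\}$, and use bold letters for sequences of length $n$. Relative entropy is denoted by $\D(\cdot\|\cdot)$. Logarithms are natural, so rates are in nats.

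The alphabets $\setX,\setY,\setV$ are finite. The input $\bX$ passes through a DMC $p_{YV|X}$, whose marginals are the main channel $p_{Y|X}$ and the wiretapper's channel $p_{V|X}$. The legitimate receiver sees $\bY$. For any $S\subseteq[n]$, let $\bZ_S=(Z^S_1,\dots,Z^S_n)$, where
\begin{align}\label{eq:Z}
Z_i^S=\begin{cases}X_i,& i\in S,\\ V_i,& i\notin S.\end{cases}
\end{align}
These symbols lie in $\setZ=\setX\cup\setV$. The wiretapper knows the code, picks a set from
\begin{align}
\setS=\{S\subseteq[n]:|S|=\mu\}
\end{align}
before transmission, and sees $\bZ_S$. In \cite{NY}, $\mu=\alpha n$. To accommodate rounding, we allow any integers $\mu=\mu_n\in[0,n]$ with $\mu/n\to\alpha$.

A code consists of a message $M$ uniform on $[K]$, a stochastic encoder $p_{\bX|M}$, and a decoder that maps $\bY$ to an estimate $\hat M$. A rate $R\ge0$ is achievable if there is a sequence of codes with $K=\lceil e^{nR}\rceil$ for which
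\begin{align}\label{eq:criteria}
P_e=\Prob(\hat M\ne M)\to0\qquad\text{and}\qquad \max_{S\in\setS}I(M;\bZ_S)\to0 .
\end{align}
The supremum of the achievable rates is the strong secrecy capacity $\mathsf C_s(\alpha)$.

\section{Main Result}\label{sec:main}
We prove the following result, which is Theorem~1 of \cite{NY}.

\begin{theorem}\label{thm:main}
For the channel of Section~\ref{sec:model} and every $\alpha\in[0,1]$,
\begin{align}\label{eq:cap}
\mathsf C_s(\alpha)=\max_{U-X-YV}\big[I(U;Y)-I(U;V)-\alpha I(U;X|V)\big]^+ .
\end{align}
The maximum is over distributions $p_{UX}\,p_{YV|X}$ with $U$ finite, and it is attained with $|\setU|\le|\setX|$.
\end{theorem}

\begin{remark}\label{rem:F}
The chain $U-X-V$ gives $I(U;X|V)=I(U;X)-I(U;V)$. Hence the expression in brackets equals
\begin{align}\label{eq:F}
F(p_{UX})=I(U;Y)-\alpha I(U;X)-(1-\alpha)I(U;V).
\end{align}
Let $F^*$ be the supremum of $F$ over all finite $U$. A constant $U$ gives $F=0$, so $F^*\ge0$ and the positive part can be omitted.
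\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:ach} shows that $\mathsf C_s(\alpha)\ge F^*$, and Section~\ref{sec:conv} shows that $\mathsf C_s(\alpha)\le F^*$. By Lemma~\ref{lem:card}, the supremum is attained with $|\setU|\le|\setX|$.
\end{proof}

\begin{remark}
Taking $\alpha=0$ in \eqref{eq:F} gives the formula of \cite{CK}. Taking $V$ constant gives the formula of \cite{GCP1}.
\end{remark}

\section{Achievability}\label{sec:ach}
We first state one-shot bounds on the error probability and the worst-case leakage of a random wiretap code. We then evaluate them for product distributions.

Let $p$ be a distribution on a finite set $\setA$. Draw $KL$ codewords $A_{m,j}$, $m\in[K]$, $j\in[L]$, independently from $p$. To send $M$, the encoder picks $J$ uniformly from $[L]$, independently of $M$, and uses $A_{M,J}$ as the channel input.

For a channel $W$ from $\setA$ to a finite set, define
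\begin{align}\label{eq:G}
q_W(b)=\sum_a p(a)W(b|a),\qquad
\lambda_W(a,b)=\frac{W(b|a)}{q_W(b)},\qquad
G_W(t)=\sum_{a,b}p(a)W(b|a)\,\lambda_W(a,b)^t .
\end{align}
Outputs with $q_W(b)=0$ never occur and are discarded. The last sum runs over pairs with $p(a)W(b|a)>0$. Both one-shot bounds rest on the identity
\begin{align}\label{eq:meanone}
\sum_a p(a)\lambda_W(a,b)=1\qquad\text{for every }b .
\end{align}

\subsection{Useful Lemmas}
In the next two lemmas, error probability and mutual information are computed for the realized codebook, and $\E$ averages over the codebook. The first is a standard random coding bound; compare \cite{Gallager}.

\begin{lemma}\label{lem:rel}
Suppose that the receiver observes the codeword through $W$ and decodes $(M,J)$ by maximum likelihood. Then, for $0<\rho\le1$,
\begin{align}
\E\,P_e\le (KL)^\rho\,G_W(-\rho).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rel}.
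\end{proof}

The second lemma handles all the wiretapper's choices at once. Note that the maximum is inside the expectation.

\begin{lemma}\label{lem:sec}
Let $\{W_S\}_{S\in\setS}$ be any nonempty finite family of channels from $\setA$ to finite sets. Let $I_S$ be the mutual information between $M$ and the output of $W_S$. Then, for $0<\rho\le1$,
\begin{align}\label{eq:sec}
\E\max_{S\in\setS}I_S\le\frac1\rho\left(L^{-\rho}\max_{S\in\setS}G_{W_S}(\rho)+\frac{\ln|\setS|}{K}\right).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sec}.
\end{proof}

The last lemma is the usual support reduction for the auxiliary variable.

\begin{lemma}\label{lem:card}
The supremum $F^*$ is attained by some $p_{UX}$ with $|\setU|\le|\setX|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:card}.
\end{proof}

\subsection{Proof}
Rate zero is achieved with a single message. It thus suffices to fix $p_{UX}$ and to achieve any rate $R$ with $0<R<F(p_{UX})$. By \eqref{eq:F}, there is an $\tilde R$ such that
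\begin{align}\label{eq:rates}
\alpha I(U;X)+(1-\alpha)I(U;V)<\tilde R<I(U;Y)-R .
\end{align}
Use the random code above with $\setA=\setU^n$, $p=p_U^n$, $K=\lceil e^{nR}\rceil$ and $L=\lceil e^{n\tilde R}\rceil$. The encoder produces $\bX$ by passing the selected codeword through the DMC $p_{X|U}$. The channels from the codeword to $\bY$ and to $\bZ_S$ are then
\begin{align}
W=\prod_{i=1}^n p_{Y|U},\qquad W_S=\prod_{i\in S}p_{X|U}\prod_{i\notin S}p_{V|U}.
\end{align}

For $O\in\{X,Y,V\}$, let $\psi_O(t)$ be the logarithm of the function $G$ in \eqref{eq:G} for the input $p_U$ and the channel $p_{O|U}$. Since $G$ is a finite sum of exponentials in $t$, the function $\psi_O$ is differentiable, with $\psi_O(0)=0$ and $\psi_O'(0)=I(U;O)$. For product inputs and product channels, $G$ factorizes. Hence, for every $S\in\setS$,
\begin{align}
G_W(t)=e^{n\psi_Y(t)},\qquad G_{W_S}(t)=e^{\mu\psi_X(t)+(n-\mu)\psi_V(t)} .
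\end{align}
Since $\psi_O(t)=tI(U;O)+o(t)$, the strict inequalities in \eqref{eq:rates} allow us to fix a small $\rho\in(0,1]$ for which
\begin{align}\label{eq:rho}
\rho(R+\tilde R)+\psi_Y(-\rho)<0,\qquad \alpha\psi_X(\rho)+(1-\alpha)\psi_V(\rho)-\rho\tilde R<0 .
\end{align}

Now add the bounds of Lemmas~\ref{lem:rel} and~\ref{lem:sec}, using $KL\le4e^{n(R+\tilde R)}$ and $|\setS|\le2^n$. This gives
\begin{align}\label{eq:total}
\E\Big[P_e+\max_{S\in\setS}I(M;\bZ_S)\Big]
\le 4e^{n[\rho(R+\tilde R)+\psi_Y(-\rho)]}
+\frac1\rho\, e^{\mu\psi_X(\rho)+(n-\mu)\psi_V(\rho)-n\rho\tilde R}
+\frac{n\ln2}{\rho}\,e^{-nR}.
\end{align}
All three terms vanish exponentially, by \eqref{eq:rho}, $\mu/n\to\alpha$ and $R>0$. For each $n$, some codebook does at least as well as the average in \eqref{eq:total}. These codebooks satisfy \eqref{eq:criteria}, and so $\mathsf C_s(\alpha)\ge F^*$.

\section{Converse}\label{sec:conv}
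Take a sequence of codes of rate $R$ that satisfies \eqref{eq:criteria}, and put $\epsilon_n=\max_{S\in\setS}I(M;\bZ_S)$. Let $\Phi_1,\dots,\Phi_n$ be independent Bernoulli$(\alpha)$ variables, independent of $(M,\bX,\bY,\bV)$. Set
\begin{align}
T=\{i:\Phi_i=1\},\qquad \tZ_i=(\Phi_i,Z_i^T).
\end{align}
Thus $\tbZ$ is what a wiretapper sees if she taps each position independently with probability $\alpha$.

We first show that $\tbZ$ reveals only $o(n)$ nats about $M$. Given any $\tau\subseteq[n]$, choose $S\in\setS$ that contains $\tau$ or is contained in $\tau$. The sequences $\bZ_\tau$ and $\bZ_S$ agree outside a fixed set of $\big||\tau|-\mu\big|$ positions. By the chain rule,
\begin{align}
I(M;\bZ_\tau)\le\epsilon_n+\big||\tau|-\mu\big|\ln|\setZ| .
\end{align}
The size $|T|$ has mean $\alpha n$ and variance at most $n/4$. As $T$ is independent of $(M,\bX,\bV)$, we obtain
\begin{align}\label{eq:weak}
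I(M;\tbZ)=\sum_\tau\Prob(T=\tau)\,I(M;\bZ_\tau)
\le\epsilon_n+\Big(\frac{\sqrt n}{2}+|\alpha n-\mu|\Big)\ln|\setZ|=o(n).
\end{align}

Next, let $\Omega_i=(Y_1,\dots,Y_{i-1},\tZ_{i+1},\dots,\tZ_n)$. Replacing $\tZ_i$ by $Y_i$, one position at a time, gives the telescoping sum
\begin{align}
I(M;\bY)-I(M;\tbZ)
&=\sum_{i=1}^n\big[I(M;Y_i,\Omega_i)-I(M;\tZ_i,\Omega_i)\big]\\
&=\sum_{i=1}^n\big[I(M;Y_i|\Omega_i)-I(M;\tZ_i|\Omega_i)\big]\\
&=\sum_{i=1}^n\big[I(M;Y_i|\Omega_i)-\alpha I(M;X_i|\Omega_i)-(1-\alpha)I(M;V_i|\Omega_i)\big]\label{eq:tel1}\\
&\le nF^* .\label{eq:tel2}
\end{align}
Equality \eqref{eq:tel1} holds because $\Phi_i$ is independent of $(M,X_i,V_i,\Omega_i)$. For \eqref{eq:tel2}, memorylessness gives the chain $(M,\Omega_i)-X_i-(Y_i,V_i)$. Conditioned on any value of $\Omega_i$, the tuple $(M,X_i,Y_i,V_i)$ therefore has a law of the form $p_{UX}\,p_{YV|X}$, with $M$ in the role of $U$. So each bracket in \eqref{eq:tel1} is an average of values of $F$.

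Finally, Fano's inequality, \eqref{eq:weak} and \eqref{eq:tel2} give
\begin{align}
(1-P_e)\,nR\le I(M;\bY)+\ln2\le nF^*+o(n).
\end{align}
Dividing by $n$ and letting $n\to\infty$ yields $R\le F^*$. Hence $\mathsf C_s(\alpha)\le F^*$.

\section{Discussion}\label{sec:disc}
The first term in \eqref{eq:sec} is the bound of \cite{Hayashi} for a single known wiretapper channel. The wiretapper's freedom of choice appears only in the second term. Since $\ln|\setS|\le n\ln2$, that term vanishes for fixed $\rho$ as soon as $K/n\to\infty$, and at a positive rate it is exponentially small. This explains why choosing the positions lowers the capacity no more than tapping them at random does.

The strong soft-covering lemmas of \cite{GCP1,GCP2} also yield semantic security, that is, vanishing leakage for every message distribution. Theorem~\ref{thm:main} does not require this, but it follows from the same computation. Take $K=NK'$ with $N=n^2$ and $K'=\lceil e^{nR}\rceil$. Divide the sub-codebooks into $K'$ groups of size $N$, and let each group carry one message. Let $P_{S,g}$ be the law of $\bZ_S$ when the encoder picks a codeword uniformly from group $g$. By convexity, $\D(P_{S,g}\|q_{W_S})$ is at most the average of the $N$ independent divergences $D_m$ of Appendix~\ref{app:sec} that belong to this group. Steps \eqref{eq:product} and \eqref{eq:max}, with $N$ in place of $K$ and pairs $(S,g)$ in place of $S$, then give
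\begin{align}
\E\max_{S,g}\D(P_{S,g}\|q_{W_S})\le\frac1\rho\left(L^{-\rho}\max_{S\in\setS}G_{W_S}(\rho)+\frac{\ln(K'|\setS|)}{N}\right)\to0 .
\end{align}
The maximum on the left bounds $I(M;\bZ_S)$ for every $S$ and every distribution of the message. The error bound of Lemma~\ref{lem:rel} grows by only the factor $N^\rho$, so it still vanishes. Discarding the less reliable half of the messages makes the maximal error probability vanish as well. For a general comparison of strong and semantic secrecy capacities under channel uncertainty, see \cite{BCCG}.

\section{Conclusion}\label{sec:concl}
We have derived the strong secrecy capacity of the finite-alphabet generalized wiretap channel from the ordinary random wiretap code and elementary inequalities. Independence across messages takes the place of the concentration lemmas in earlier proofs. Lemma~\ref{lem:sec} assumes nothing about the structure of the finite family of channels, so it may also shorten other proofs in which one code must be secure against many wiretappers.

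\appendices

\section{Proof of Lemma~\ref{lem:rel}}\label{app:rel}
Condition on $(M,J)$, on the transmitted codeword $a$, and on the output $b$. Each of the other codewords still has law $p$. An error requires that one of them, say $A'$, satisfy $\lambda_W(A',b)\ge\lambda_W(a,b)$. For a given codeword, this has probability at most $1/\lambda_W(a,b)$, by \eqref{eq:meanone} and Markov's inequality. The conditional error probability is therefore at most
\begin{align}
\min\left\{1,\frac{KL}{\lambda_W(a,b)}\right\}\le\left(\frac{KL}{\lambda_W(a,b)}\right)^{\rho}.
\end{align}
Averaging over $(a,b)$, whose law is $p(a)W(b|a)$, proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sec}}\label{app:sec}
Put $\delta=L^{-\rho}\max_S G_{W_S}(\rho)$. Fix $S$, and write $W$, $q$, $\lambda$ for $W_S$, $q_{W_S}$, $\lambda_{W_S}$. The output law given the message $m$, and its divergence from $q$, are
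\begin{align}
P_m(b)=\frac1L\sum_{j=1}^L W(b|A_{m,j}),\qquad D_m=\D(P_m\|q).
\end{align}

\subsection{One message}
Following \cite{Hayashi,HM}, we have
\begin{align}
\E\,e^{\rho D_m}
&\le\E\sum_b P_m(b)\left(\frac{P_m(b)}{q(b)}\right)^{\rho}\label{eq:s1}\\
&=\E\sum_b W(b|A_{m,1})\Bigg(\frac1L\sum_{j=1}^L\lambda(A_{m,j},b)\Bigg)^{\rho}\label{eq:s2}\\
&\le\sum_{a,b}p(a)W(b|a)\left(\frac{\lambda(a,b)+L-1}{L}\right)^{\rho}\label{eq:s3}\\
&\le1+L^{-\rho}G_W(\rho)\le e^{\delta}.\label{eq:s4}
\end{align}
Here \eqref{eq:s1} is Jensen's inequality for the exponential function under $P_m$, and \eqref{eq:s2} uses the symmetry of the $L$ codewords. For \eqref{eq:s3}, condition on $A_{m,1}=a$ and average the other $L-1$ codewords inside the concave function $x^\rho$, using \eqref{eq:meanone}. Step \eqref{eq:s4} uses $(1+x)^\rho\le1+x^\rho$ with $x=\lambda(a,b)/L$.

\subsection{All messages and all channels}
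With $\bar P=\frac1K\sum_mP_m$, the leakage satisfies
\begin{align}
I_S=\frac1K\sum_{m=1}^K D_m-\D(\bar P\|q)\le\frac1K\sum_{m=1}^K D_m .
\end{align}
The variables $D_1,\dots,D_K$ depend on disjoint sets of codewords, so they are independent. By \eqref{eq:s4},
\begin{align}\label{eq:product}
\E\,e^{\rho K I_S}\le\prod_{m=1}^K\E\,e^{\rho D_m}\le e^{K\delta}.
\end{align}
This holds for every $S$. Applying Jensen's inequality once more and bounding a maximum by a sum, we get
\begin{align}\label{eq:max}
\exp\Big(\rho K\,\E\max_{S}I_S\Big)\le\E\max_S e^{\rho KI_S}\le\sum_{S\in\setS}\E\,e^{\rho KI_S}\le|\setS|\,e^{K\delta}.
\end{align}
Taking logarithms and dividing by $\rho K$ gives \eqref{eq:sec}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:card}}\label{app:card}
For a distribution $r$ on $\setX$, let $f(r)=H(Y)-\alpha H(X)-(1-\alpha)H(V)$, evaluated with $X\sim r$. Given $p_{UX}$, write $w_u=p_U(u)$ and $r_u=p_{X|U=u}$. Then
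\begin{align}
F(p_{UX})=f(p_X)-\sum_u w_uf(r_u).
\end{align}
Keep $p_X$ and the $r_u$ fixed, and let $w$ range over the polytope $\{w\ge0:\sum_uw_ur_u=p_X\}$. Every point of this polytope is a probability vector. Since $F$ is affine in $w$, it is maximized at an extreme point. There, the vectors $r_u\in\mathbb R^{|\setX|}$ with $w_u>0$ are linearly independent, since a linear dependence would allow $w$ to be perturbed in two opposite directions. So at most $|\setX|$ weights are positive, and restricting to $|\setU|\le|\setX|$ does not lower the supremum. For $|\setU|=|\setX|$, the function $F$ is continuous on a compact set, and the supremum is attained.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

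\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, 1984.

\bibitem{NY15}
M.~Nafea and A.~Yener, ``Wiretap channel II with a noisy main channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{GCP1}
Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' arXiv:1509.03619.

\bibitem{NY}
M.~Nafea and A.~Yener, ``A new wiretap channel model and its strong secrecy capacity,'' arXiv:1701.07007.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{GCP2}
Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Arbitrarily varying wiretap channels with type constrained states,'' arXiv:1601.03660.

\bibitem{YC}
S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' arXiv:1801.00714.

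\bibitem{YSP}
W.~Yang, R.~F. Schaefer, and H.~V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' arXiv:1706.03866.

\bibitem{Chou}
R.~A. Chou, ``Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain,'' arXiv:2002.01924.

\bibitem{Hayashi}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.

\bibitem{HM}
M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' arXiv:1202.1332.

\bibitem{YT}
L.~Yu and V.~Y.~F. Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' arXiv:1707.00810.

\bibitem{Ahlswede}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, 1978.

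\bibitem{HY}
X.~He and A.~Yener, ``MIMO wiretap channels with unknown and varying eavesdropper channel states,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.

\bibitem{BCCG}
H.~Boche, N.~Cai, Y.~Chen, and M.~Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751.

\end{thebibliography}

\end{document}
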